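# Worst-Case Complexity of an Inexact Proximal DC Algorithm for the Cardinality Constrained Mean-Variance Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The difference-of-convex (DC) penalty formulation of the mean-variance model with at most $K$ of $n$ assets is considered. Ding, Song and Yu proved that an inexact proximal DC algorithm converges if its sieve accepts infinitely many steps, but gave no rate. We remove the sieve, update the subgradient lazily, and bound the number of subgradient changes, called switches. For every penalty parameter $c>0$ and proximal parameter $\alpha\ge0$, at most $21(L+4\alpha+c\eta)/(c\eta^2)$ switches occur once the inner tolerance is below an explicit level. Here $L$ is at most four times the largest variance, and $\eta$ is a vertex gap of the constraints. The order in $L/c$ is optimal. If $c$ exceeds an explicit threshold $\bar c$, the investment caps are at least $1/K$, and the errors are small, at most $K(n-K)$ switches occur. For $\alpha>0$, exponentially many can occur with $c/\bar c$ arbitrarily close to one. With geometrically decreasing tolerances, we obtain an explicit global bound on the number of outer iterations that is logarithmic in the inverse accuracy and involves an error bound constant. For $\alpha>0$ and summable tolerances, the whole sequence converges to a stationary point.

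*Mathematics subject classification:* 65K05, 90C26, 90C60, 91G10.

*Key words:* Sparse portfolio selection, Inexact proximal DC algorithm, Iteration complexity, Finite identification, Penalty threshold.

## 1. Introduction

Limiting the number of assets in the Markowitz model [1] gives the cardinality constrained mean-variance (CCMV) problem

$$\min\{F(x)=\tfrac12x^\top Qx:\ x\in\Omega,\ \|x\|_0\le K\},\tag{1.1}$$

where $Q$ is symmetric positive semidefinite, $1\le K<n$, and

$$\Omega=\mathcal C\cap\mathcal D\neq\emptyset,\qquad \mathcal C=\{x:R^\top x\ge r,\ 0\le x\le b\},\qquad \mathcal D=\{x:e^\top x=1\}.$$

Problems of this type are NP-hard [2]. Following Gotoh, Takeda and Tono [3], one may penalize the weight held outside the $K$ largest positions:

$$\min_{x\in\Omega}\ F_c(x)=F(x)+c\,(1-\|x\|_{(K)}),\qquad c>0.\tag{1.2}$$

Ding, Song and Yu [4] solve (1.2) by an inexact proximal DC algorithm with a sieving strategy (siPDCA). Their main result [4, Theorem 4.4] says that, if the sieve accepts infinitely many steps, the iterates have finite length and converge to a stationary point. Its proof uses the Kurdyka–Łojasiewicz (KŁ) property and provides no iteration bound.

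The other convergence results for DC algorithms (DCA) that are relevant here are of three kinds. First, the exact DCA without a proximal term terminates on polyhedral DC programs [5]. That argument counts the affine pieces, of which (1.2) has $\binom nK$. Second, KŁ and error bound arguments give sequential convergence or asymptotic rates for exact methods [6, 7, 8] and inexact methods [9, 10]. They do not say when the asymptotic regime begins. Third, non-asymptotic estimates for general DC programs give order $\zeta^{-2}$ iterations for accuracy $\zeta$, and this exponent is sharp [11, 12].

Our approach is to count the *switches*, that is, the iterations at which the linearization of $\|\cdot\|_{(K)}$ changes. The closest earlier results are those of Lu [13] and of Yang and Li [14]. Lu bounds the support changes of iterative hard thresholding and deduces an iteration bound, using the fact that a change makes a coordinate jump. Yang and Li bound the transitions between the pieces of a separable regularizer. They use an acceptance test and assume nonvanishing derivatives at the continuous breakpoints. In (1.2) the penalty is continuous and nonseparable, the constraints couple the coordinates, and a switch can follow an arbitrarily short step.

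We study the iteration of [4] with the sieve removed and the subgradient updated lazily, and prove the following.

- For every $c>0$, once the tolerance is below an explicit level, the number of further switches obeys a bound in which $n$, $K$ and the starting point do not appear (Theorem 3.1). The errors need not tend to zero, and no nondegeneracy is assumed.
- For $c>\bar c:=\max_{i,j,l}(Q_{il}-Q_{jl})$, caps $b_i\ge1/K$ and small errors, there are at most $K(n-K)$ switches, regardless of conditioning (Theorem 3.2).
- The first bound has the optimal order in the ratio of curvature to penalty. For a positive proximal parameter, the threshold $\bar c$ cannot be multiplied by any constant smaller than one (Theorem 3.3).
- With geometric tolerances, a $\zeta$-stationary point is reached within an explicit $O(\log(1/\zeta))$ number of outer iterations, counted from the start (Theorem 4.1). With a positive proximal parameter and summable tolerances, the conclusion of [4, Theorem 4.4] holds for every run, with a rate (Theorem 4.2).

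To our knowledge, these are the first deterministic bounds on the number of switches for (1.2) that are polynomial or pseudo-polynomial in the data.

Section 2 presents the algorithm. Section 3 counts the switches, and Section 4 derives the convergence results. Section 5 concludes, and the Appendix constructs the lower bound instances.

We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\|_{(K)}$ for the sum of the $K$ largest $|x_i|$. For an index set $T$, $\mathbf 1_T$ is its indicator vector and $x(T)=\mathbf 1_T^\top x$. A *top set* of $x\ge0$ is a set $T$ with $|T|=K$ and $x(T)=\|x\|_{(K)}$; it satisfies $\mathbf 1_T\in\partial\|x\|_{(K)}$. Normal cones are denoted by $\mathcal N$. Note that $\mathcal N_\Omega=\mathcal N_{\mathcal C}+\mathbb Re$ on $\Omega$, and that $\Omega$ has diameter at most $\sqrt2$.

## 2. An Inexact Proximal DC Algorithm with Lazy Subgradient Update

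For an index set $T$, let

$$F_T(x)=F(x)+c\,(1-x(T)),\qquad F_T^*=\min_\Omega F_T .$$

Then $F_c=\min_{|T|=K}F_T$ on $\Omega$. As in [4], $x\in\Omega$ is *stationary* if $0\in Qx-c\,\partial\|x\|_{(K)}+\mathcal N_\Omega(x)$.

### 2.1. The inexact strategy and algorithm framework

**Algorithm 2.1.** Lazy inexact proximal DCA (liPDCA) for (1.2)

**Step 0.** Take $c>0$, $\alpha\ge0$, nonincreasing tolerances $\epsilon_k\ge0$, a point $x^0\ge0$ and a top set $T_0$ of $x^0$. Set $k=0$.

**Step 1.** Approximately minimize $F_{T_k}+\frac\alpha2\|\cdot-x^k\|^2$ on $\Omega$. That is, find $x^{k+1}\in\mathcal C$, $u^{k+1}\in\mathbb R$ and $\Delta^{k+1}$ with

$$\Delta^{k+1}\in Qx^{k+1}-c\mathbf 1_{T_k}+\alpha(x^{k+1}-x^k)+u^{k+1}e+\mathcal N_{\mathcal C}(x^{k+1}),\tag{2.1}$$

$$\|\Delta^{k+1}\|\le\tfrac\alpha2\|x^{k+1}-x^k\|+\epsilon_{k+1},\qquad \rho_{k+1}:=|e^\top x^{k+1}-1|\le\epsilon_{k+1}.\tag{2.2}$$

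**Step 2.** If $\|x^{k+1}\|_{(K)}-x^{k+1}(T_k)\le\sqrt{\rho_{k+1}}$, set $T_{k+1}=T_k$. Otherwise let $T_{k+1}$ be a top set of $x^{k+1}$ with the largest possible intersection with $T_k$. Increase $k$ and return to Step 1.

There is a *switch at $k$* if $T_k\ne T_{k-1}$. A run is *exact* if all $\Delta^k$ and $\rho_k$ vanish.

**Remark 2.1.** The inner stopping rule [4, (3.7)] implies (2.2), so the semismooth Newton solver of [4] can be used unchanged. If $\rho_{k+1}=0$, Step 2 selects an exact subgradient and merely keeps the old one in case of a tie.

We use the following constants:

- $L=\max_{x,z\in\Omega}(x-z)^\top Q(x-z)$, which is at most $4\max_iQ_{ii}$.
- $\eta$ is the minimum of $1$ and all positive numbers $v(T')-v(T)$, where $v$ is a vertex of $\Omega$ and $|T|=|T'|=K$.
- $\tau$ is the minimum of $1$ and all positive numbers $|e^\top v-1|$, where $v$ is a vertex of $\mathcal C$.

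Finally, put

$$H=1+\frac2\tau,\qquad M=1+H(\|Q\|+3\alpha),\qquad \Lambda=L+4\alpha+c\eta,\qquad \gamma=\frac{c^2\eta^2}{2\Lambda}\le\frac c2 .$$

The precision of the data bounds $\eta$ and $\tau$ from below, in every dimension.

**Proposition 2.1.** *Let $B,J$ be positive integers. If $Bb$, $R$ and $r$ are integral and $\|R\|_\infty\le J$, then $\eta\ge1/(2BJ)$ and $\tau\ge1/(BJ)$.*

*Proof.* Call coordinate $i$ free if $0<v_i<b_i$. A vertex of $\mathcal C$ has at most one free coordinate $i$, which is then determined by $R^\top v=r$ with $R_i\ne0$. So its coordinates are all multiples of $1/B$ or all multiples of $1/(B|R_i|)$.

A vertex of $\Omega$ has at most two free coordinates. If it has at most one, the budget equation makes all coordinates multiples of $1/B$. If $i$ and $j$ are free, then $R^\top v=r$ and $R_i\neq R_j$. Cramer's rule then makes all coordinates multiples of $1/(B|R_i-R_j|)$. □

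### 2.2. Feasible companions of the inexact solutions

The iterates may violate the budget equation. For the analysis only, we replace them by feasible points that retain all their normal vectors.

**Lemma 2.1.** *Let $x\in\mathcal C$ and $\rho=|e^\top x-1|<\tau$. There is $z\in\Omega$ with $\|z-x\|_1\le H\rho$ such that every $\nu\in\mathcal N_{\mathcal C}(x)$ satisfies $\nu\in\mathcal N_{\mathcal C}(z)$ and $\langle\nu,z-x\rangle=0$.*

*Proof.* If $\rho=0$, take $z=x$. Otherwise write $x=\sum\theta_vv$ as a convex combination of vertices of $\mathcal C$ with positive weights. Let $V$ consist of those for which $e^\top v-1$ has the sign of $e^\top x-1$, and let $S=\sum_V\theta_v|e^\top v-1|\ge\rho$. Put

$$\omega=\frac\rho S\sum_V\theta_v\le\frac\rho\tau<1,\qquad y=\frac{\rho}{\omega S}\sum_V\theta_vv,\qquad z=\frac{x-\omega y}{1-\omega}.$$

Then $z$ is a convex combination of the vertices used for $x$. Since $\omega(e^\top y-1)=e^\top x-1$, we have $e^\top z=1$. Moreover,

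$$\|x-z\|_1=\omega\|y-z\|_1\le\omega(e^\top y+1)\le2\omega+\rho\le H\rho .$$

If $x$ maximizes $\langle\nu,\cdot\rangle$ on $\mathcal C$, so does each vertex used, and hence so does $z$. □

Fix $\bar k\ge1$ with $\epsilon_{\bar k}\le H^{-2}$, and note that $H^{-2}<\tau$. For $k\ge\bar k$, let $z^k$ be the companion of $x^k$ given by Lemma 2.1, and put

$$s^k=z^{k+1}-z^k,\qquad \delta_k=M\epsilon_k,\qquad E_k=F_{T_k}(z^k).$$

**Proposition 2.2.** *For $k\ge\bar k$ there are vectors $w^k,d^k$ such that*

$$d^k-w^k\in\nabla F_{T_k}(z^{k+1})+\mathcal N_\Omega(z^{k+1}),\qquad \|w^k-\alpha s^k\|\le\tfrac\alpha2\|s^k\|,\qquad\|d^k\|\le\delta_k,\tag{2.3}$$

$$\|\alpha(x^{k+1}-x^k)-\Delta^{k+1}\|\le\|w^k\|+2\delta_k.\tag{2.4}$$

*If there is a switch at $k\ge \bar k$, then $z^k(T_k)>z^k(T_{k-1})$.*

*Proof.* Let $\hat\Delta=\Delta^{k+1}+Q(z^{k+1}-x^{k+1})+\alpha(s^k-x^{k+1}+x^k)$. By (2.1) and Lemma 2.1,

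$$\hat\Delta-\alpha s^k\in\nabla F_{T_k}(z^{k+1})+\mathcal N_\Omega(z^{k+1}).$$

Since $\|s^k-x^{k+1}+x^k\|\le2H\epsilon_k$, condition (2.2) gives $\|\hat\Delta\|\le\frac\alpha2\|s^k\|+\delta_k$. Split $\hat\Delta=\Delta'+d^k$ with $\|\Delta'\|\le\frac\alpha2\|s^k\|$ and $\|d^k\|\le\delta_k$, and set $w^k=\alpha s^k-\Delta'$. This proves (2.3).

Inequality (2.4) follows from $\alpha(x^{k+1}-x^k)-\Delta^{k+1}=w^k-d^k+Q(z^{k+1}-x^{k+1})$.

At a switch, $x^k(T_k)-x^k(T_{k-1})>\sqrt{\rho_k}\ge H\rho_k\ge\|z^k-x^k\|_1$, which proves the last assertion. □

## 3. The Number of Switches of liPDCA

### 3.1. An arbitrary penalty parameter

All indices in this subsection are at least $\bar k$. Proposition 2.2 and convexity give

$$E_{k+1}\le F_{T_k}(z^{k+1})\le F_{T_k}(y)+\langle w^k-d^k,y-z^{k+1}\rangle\qquad(y\in\Omega),\tag{3.1}$$

$$\|w^k\|^2+\tfrac34\alpha^2\|s^k\|^2\le2\alpha\langle w^k,s^k\rangle,\qquad \tfrac\alpha2\|s^k\|\le\|w^k\|\le\tfrac{3\alpha}{\sqrt2}.\tag{3.2}$$

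For $\alpha>0$, take $y=z^k$ and use $\delta_k\|s^k\|-\frac38\alpha\|s^k\|^2\le2\delta_k^2/(3\alpha)$ to obtain

$$E_{k+1}\le E_k-\frac{\|w^k\|^2}{2\alpha}+\frac{2\delta_k^2}{3\alpha}.\tag{3.3}$$

Step $k$, which leads from $z^k$ to $z^{k+1}$, is called *long* if $\|w^k\|>2\delta_k$ and *short* otherwise. If $\alpha=0$, then $w^k=0$ and all steps are short.

**Lemma 3.1.** *The following statements hold.*

1. *A short step satisfies $E_{k+1}\le F^*_{T_k}+3\sqrt2\,\delta_k$.*
2. *A long step satisfies $E_{k+1}\le E_k-\|w^k\|^2/(3\alpha)$ and $E_{k+1}-F_{T_k}^*\le\frac3{\sqrt2}\|w^k\|\le\frac92\alpha$.*
3. *If $j\le l$ and $T_j=\dots=T_{l-1}$, then $E_l\le E_j+3\sqrt2\,\delta_j$.*
4. *If $j\ge1$ and the steps $k=l,\dots,l+j-1$ are long and satisfy $F^*_{T_k}\le\ell$, then $E_{l+j}\le\ell+18\alpha/j$.*

*Proof.* Statements 1 and 2 follow from (3.2), (3.3), and (3.1) with $y$ a minimizer of $F_{T_k}$.

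Statement 3 is clear if all the steps involved are long. Otherwise let $i$ be the last short one. Then $E_l\le E_{i+1}\le F^*_{T_j}+3\sqrt2\,\delta_i\le E_j+3\sqrt2\,\delta_j$.

For statement 4, the numbers $a_i=E_{l+i}-\ell$ decrease, and we may assume $a_j>0$. For $1\le i\le j$, statement 2 gives $a_i\le9\alpha/2$ and $a_{i-1}\ge a_i+2a_i^2/(27\alpha)$. Therefore

$$\frac1{a_i}-\frac1{a_{i-1}}\ge\frac{2/(27\alpha)}{1+2a_i/(27\alpha)}\ge\frac1{18\alpha}.$$

Summing over $i$ gives $1/a_j\ge j/(18\alpha)$. □

The immediate gain from a switch can be arbitrarily small. The key observation is that the two adjacent steps together gain a fixed amount. The proof compares them with a Frank–Wolfe step (see [15]) toward a vertex of the current face. The algorithm never computes this vertex.

**Proposition 3.1.** *If there is a switch at $k>\bar k$, then $E_{k+1}\le E_{k-1}-\gamma+3\sqrt2\,\delta_{k-1}$.*

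*Proof.* Put $T=T_{k-1}$, $T'=T_k$, $\psi(y)=y(T')-y(T)$ and $\beta=\sqrt2\,\delta_{k-1}$. Write $z^k$ as a convex combination of vertices of $\Omega$ with positive weights. Since $\psi(z^k)>0$, one of these vertices $v$ has $\psi(v)>0$, and so $\psi(v)\ge\eta$. Every vector in $\mathcal N_\Omega(z^k)$ is orthogonal to $v-z^k$. Hence (2.3) gives

$$\langle\nabla F_T(z^k),v-z^k\rangle=\langle d^{k-1}-w^{k-1},v-z^k\rangle\le\sqrt2\|w^{k-1}\|+\beta .$$

Let $\theta=c\eta/\Lambda\in(0,1]$ and $y=z^k+\theta(v-z^k)$. Since $F_{T'}=F_T-c\psi$ and $\psi(y)\ge\theta\eta$,

$$F_{T'}(y)\le F_T(z^k)+\sqrt2\,\theta\|w^{k-1}\|+\tfrac12L\theta^2-c\eta\theta+\beta .$$

Apply (3.1) to step $k-1$ with the point $z^{k-1}$, and to step $k$ with the point $y$:

$$F_T(z^k)\le E_{k-1}-\langle w^{k-1},s^{k-1}\rangle+\beta,$$

$$E_{k+1}\le F_{T'}(y)+\sqrt2\,\theta\|w^k\|-\langle w^k,s^k\rangle+\beta .$$

By (3.2), $\sqrt2\,\theta\|w^j\|-\langle w^j,s^j\rangle\le\alpha\theta^2$ for every $j$, also when $\alpha=0$. Adding the last three displays yields

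$$E_{k+1}\le E_{k-1}+\tfrac12(L+4\alpha)\theta^2-c\eta\theta+3\beta\le E_{k-1}-\gamma+3\beta.\qquad\square$$

**Theorem 3.1.** *Let $c>0$, $\alpha\ge0$ and $\bar k\ge1$, and suppose that $\epsilon_{\bar k}\le\min\{H^{-2},\gamma/(26M)\}$. Then the number of switches at indices $k>\bar k$ is at most*

$$N_1:=\frac{21\,(L+4\alpha+c\eta)}{c\,\eta^2}.$$

*Proof.* Put $\beta=\sqrt2\,\delta_{\bar k}$, so that $9\beta\le\gamma/2$. With $F^*=\min_\Omega F$, we have $E_k\ge F^*$ and $F_T^*\le F^*+c$ for all $k$ and $T$.

Consider the $j=\lfloor18\alpha/c\rfloor+1$ steps starting at $\bar k$. If one of them is short, apply Lemma 3.1(1). Otherwise apply Lemma 3.1(4) with $\ell=F^*+c$. In both cases there is $k_0\in(\bar k,\bar k+j]$ with $E_{k_0}\le F^*+2c$.

Let $k_1<k_2<\cdots$ be the switches after $k_0$. Set $t_0=k_0$, and set $t_p=k_{2p-1}+1$ whenever $k_{2p-1}$ exists. Then $t_{p-1}\le k_{2p-1}-1$, and the steps between these two indices form at most two runs with constant $T_k$. By Lemma 3.1(3) and Proposition 3.1,

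$$E_{t_p}\le E_{k_{2p-1}-1}-\gamma+3\beta\le E_{t_{p-1}}-\gamma+9\beta\le E_{t_{p-1}}-\gamma/2 .$$

Thus $p\le4c/\gamma$, and at most $8c/\gamma=16\Lambda/(c\eta^2)$ switches follow $k_0$. At most $j\le5\Lambda/(c\eta^2)$ switches lie in $(\bar k,k_0]$. □

**Remark 3.1.** The proof applies to any polytope $\mathcal C\subset\mathbb R^n_+$, so further linear constraints are allowed. If all $\rho_k=0$, then $z^k=x^k$ and one may take $M=1$. In that case $F$ can be any differentiable convex function satisfying $F(z+\theta(v-z))\le F(z)+\theta\langle\nabla F(z),v-z\rangle+L\theta^2/2$ for $z,v\in\Omega$ and $\theta\in[0,1]$.

### 3.2. A penalty parameter above the threshold

Recall that $\bar c=\max_{i,j,l}(Q_{il}-Q_{jl})$, so that $0\le\bar c\le2\max_iQ_{ii}$. Above this value, a switch can only exchange assets for assets of higher expected return.

**Theorem 3.2.** *Let $\alpha\ge0$ and $\min_ib_i\ge1/K$. Suppose that, for all $k\ge1$,*

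$$\rho_k\le\frac1{4K^4},\qquad \bar c\,(1+\rho_k)+2\|\Delta^k\|_\infty<c.\tag{3.4}$$

*Then the whole run has at most $K(n-K)$ switches.*

*Proof.* We first show that

$$x_j^k<1/K\qquad(k\ge1,\ j\notin T_k).\tag{3.5}$$

Otherwise some $i\in T_k$ has $x_i^k\le(1+\rho_k-1/K)/K$. Exchanging $i$ and $j$ gives $\|x^k\|_{(K)}-x^k(T_k)\ge K^{-2}-\rho_k/K>\sqrt{\rho_k}$, which Step 2 excludes.

Call $(i,j)$ a *$k$-pair* if $i\in T_k$, $j\notin T_k$ and $R_j\le R_i$. We claim that every $k$-pair satisfies

$$x_j^k\le x_i^k\ \text{ and }\ x_i^{k+1}<b_i\quad\Longrightarrow\quad x_j^{k+1}\le x_i^{k+1}.\tag{3.6}$$

This is clear if $x_j^{k+1}=0$. Otherwise the normal vector in (2.1) has the form $-\lambda R+\nu$ with $\lambda\ge0$, $\nu_j\ge0$ and $\nu_i\le0$. Also $(Qx^{k+1})_i-(Qx^{k+1})_j\le\bar c(1+\rho_{k+1})$. Subtracting coordinate $i$ of (2.1) from coordinate $j$ gives

$$\alpha\big[(x_j^{k+1}-x_i^{k+1})-(x_j^k-x_i^k)\big]\le2\|\Delta^{k+1}\|_\infty+\bar c(1+\rho_{k+1})-c<0 .$$

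So $\alpha>0$ in this case, and (3.6) follows.

Next we show by induction that $x_j^k\le x_i^k$ for every $k$-pair. This holds whenever $T_k$ is a top set of $x^k$, in particular at $k=0$ and at switches. Suppose it holds at $k$ and $T_{k+1}=T_k$. A violation at $k+1$ would give $x_i^{k+1}<x_j^{k+1}<1/K\le b_i$ by (3.5), contradicting (3.6).

Now let $i$ leave and $j$ enter in a switch at $k+1$. The tie rule gives $x_j^{k+1}>x_i^{k+1}$, and (3.5) gives $x_i^{k+1}<b_i$. By (3.6), $(i,j)$ is not a $k$-pair, so $R_j>R_i$.

Number the assets by nondecreasing return. Every switch then increases the integer $\sum_{i\in T_k}i$, whose largest and smallest possible values differ by $K(n-K)$. □

**Remark 3.2.** The condition on $b$ is part of [4, Assumption 2.1]. For $c>\bar c$, condition (3.4) holds under the stopping rule $\max\{\|\Delta^k\|,\rho_k\}\le\epsilon_k$ of [4], provided that $\epsilon_1<\min\{1/(4K^4),(c-\bar c)/(2+\bar c)\}$. In particular, the exact algorithm with $\alpha=0$ then finds a stationary point after at most $K(n-K)+1$ convex quadratic programs.

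### 3.3. Lower bounds

**Theorem 3.3.** *In each of the following cases there are an instance with $Q$ positive definite and $\min_ib_i\ge1/K$, a penalty parameter $c$, and a point $x^0\in\Omega$ for which the exact run has the stated behavior.*

1. *Given $\alpha\ge0$ and $m\ge2$: $\Omega$ is the unit simplex, $K=2$, $\Lambda/(c\eta^2)\le100m$, and there are at least $m-1$ switches.*
2. *Given $\alpha\ge0$ and $p\ge0$: $\Omega$ is the unit simplex, $n=6p+2$, $K=n/2$, and more than $2^p$ distinct sets $T_k$ occur.*
3. *Given $\alpha>0$, $\theta\in(0,1)$ and $n\ge4$: $K=n-1$, $c\ge\theta\bar c$, and there are at least $2^{n-3}$ switches.*

*The top sets involved are unique, so these counts do not depend on the tie rule.*

The proof is given in the Appendix. Statement 1 shows that Theorem 3.1 has the right order in $L/c$. Statement 2 rules out a bound that is polynomial in $n$ and valid for all $c$, even on the simplex. Statement 3 shows that the threshold of Theorem 3.2 is sharp.

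## 4. The Convergence of liPDCA

Between switches, liPDCA is an inexact proximal point method for a convex function. We need a standard consequence of Hoffman's bound [16]. That bound says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints.

**Lemma 4.1.** *There is $\mu>0$ such that $2\mu(F_T(z)-F_T^*)\le\|p\|^2$ for every index set $T$, every $z\in\Omega$ and every $p\in\nabla F_T(z)+\mathcal N_\Omega(z)$. If $F$ is strongly convex on $\mathcal D$, its modulus is a valid $\mu$.*

*Proof.* Let $X$ be the set of minimizers of $F_T$ on $\Omega$, and fix $\bar z\in X$. Then

$$g:=F_T(z)-F_T^*=\langle\nabla F_T(\bar z),z-\bar z\rangle+\tfrac12\|Q^{1/2}(z-\bar z)\|^2 .$$

Both terms are nonnegative on $\Omega$, and $X$ is the polyhedron on which both vanish. Since $g$ is bounded, Hoffman's bound gives $\operatorname{dist}(z,X)\le h\sqrt g$ for some $h$. Convexity gives $g\le\|p\|\operatorname{dist}(z,X)$, so $g\le h^2\|p\|^2$. There are finitely many $T$.

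In the strongly convex case, use $g\le\langle p,z-\bar z\rangle-\frac\mu2\|z-\bar z\|^2$ instead. □

### 4.1. Iteration complexity of liPDCA

Call $x^k$ *$\zeta$-stationary* if the three numbers

$$\operatorname{dist}\big(0,\,Qx^k-c\mathbf 1_{T_k}+\mathbb Re+\mathcal N_{\mathcal C}(x^k)\big),\qquad\rho_k,\qquad\|x^k\|_{(K)}-x^k(T_k)$$

are at most $\zeta$. If $\rho_k=0$, the third number vanishes, and the first uses an exact subgradient at $x^k$ itself.

**Theorem 4.1.** *Let $c>0$, $\alpha\ge0$ and $\zeta>0$. Let $l\ge1$ satisfy $\epsilon_l\le\min\{H^{-2},\zeta^2,\zeta/(4M)\}$. Take $N=N_1$ if also $\epsilon_l\le\gamma/(26M)$, or $N=K(n-K)$ under the hypotheses of Theorem 3.2. Then some iterate $x^k$ with*

$$k\le l+(N+1)(P+1),\qquad P=2+\min\Big\{\frac{30\alpha}\zeta,\ \Big(2+\frac{8\alpha}\mu\Big)\ln\max\Big\{1,\frac{8\alpha}\zeta\Big\}\Big\},$$

*is $\zeta$-stationary.*

*Proof.* Take $\bar k=l$. Call step $k\ge l$ *bad* if $T_{k+1}=T_k$ and $x^{k+1}$ is not $\zeta$-stationary. By the choice of $l$, only the first of the three conditions can fail. Thus (2.1) and (2.4) give $\|w^k\|>\zeta-2\delta_k\ge\zeta/2\ge2\delta_k$, and every bad step is long.

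Consider $p\ge2$ consecutive bad steps starting at $k$. They use the same set $T$. Put $g_i=E_{k+i}-F_T^*\ge0$. For $1\le i\le p$, Lemma 3.1 gives

$$g_{i-1}-g_i>\frac{\zeta^2}{12\alpha},\qquad g_i\le\frac{18\alpha}i,\qquad g_1\le\frac{9\alpha}2 .$$

For $i=\lfloor p/2\rfloor$ we get $(p-1)^2/4\le i(p-i)<216\alpha^2/\zeta^2$. Hence $p\le1+30\alpha/\zeta$.

By Lemmas 4.1 and 3.1(2),

$$2\mu g_i\le\tfrac94\|w^{k+i-1}\|^2\le\tfrac{27}4\alpha\,(g_{i-1}-g_i),$$

so $g_{i-1}\ge(1+\frac\mu{4\alpha})g_i$. Therefore $(1+\frac\mu{4\alpha})^{p-2}\le g_1/g_{p-1}<(8\alpha/\zeta)^2$. Since $\ln(1+t)\ge t/(1+t)$, the two estimates show that $p\le P$.

Until a $\zeta$-stationary point appears, every step from $l$ on is bad or ends in a switch. At most $N$ steps end in a switch, and they separate at most $N+1$ runs of bad steps. □

**Remark 4.1.** For $\epsilon_k=2^{-k}$ one can take $l=\lceil\log_2\max\{H^2,\zeta^{-2},4M/\zeta,26M/\gamma\}\rceil$. The bound is then logarithmic in $1/\zeta$. For singular $Q$ the constant $\mu$ may be very small, but the first term in the minimum still gives an $O(1/\zeta)$ bound without $\mu$.

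### 4.2. Global sequential convergence of liPDCA

**Theorem 4.2.** *Let $c>0$, $\alpha>0$ and $\sum_k\epsilon_k<\infty$. Then $T_k$ is eventually constant, $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a stationary point $x^*$ of (1.2). With $q=(1+\frac\mu{2\alpha})^{-1/2}$ and a constant $C$ depending on the run,*

$$\|x^k-x^*\|\le C\Big(q^k+\sum_{j\ge1}q^{\max\{k-j,0\}}\epsilon_j\Big).\tag{4.1}$$

*In particular, geometric tolerances give R-linear convergence. If $\|x^*\|_0=K$, then $x^*$ is a local minimizer of (1.1) and of (1.2).*

*Proof.* By Theorem 3.1, $T_k=T$ for all large $k$. For these $k$, put $g_k=E_k-F_T^*$. Lemma 4.1 gives $\mu g_{k+1}\le\|w^k\|^2+\delta_k^2$. Combined with (3.3), this yields $q^{-2}g_{k+1}\le g_k+7\delta_k^2/(6\alpha)$, and so

$$\sqrt{g_{k+1}}\le q\sqrt{g_k}+2\delta_k/\sqrt\alpha .$$

By (3.2) and (3.3),

$$\|s^k\|\le\tfrac2\alpha\|w^k\|\le\tfrac2\alpha\big(\sqrt{2\alpha g_k}+2\delta_k\big).$$

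Iterate the first inequality and sum the second over the indices from $k$ on. This proves finite length and (4.1) for $\{z^k\}$. Both pass to $\{x^k\}$ because $\|x^k-z^k\|\le H\epsilon_k$.

Since $g_k\to0$, the limit $x^*$ minimizes $F_T$ on $\Omega$. Step 2 gives $\|x^k\|_{(K)}-x^k(T)\le\sqrt{\epsilon_k}$ for large $k$, so $T$ is a top set of $x^*$. Hence $x^*$ is stationary.

If $\|x^*\|_0=K$, then $F_c=F_T$ near $x^*$ in $\Omega$, so $x^*$ is a local minimizer of (1.2). It is also one of (1.1), on whose feasible set $F_c=F$. □

**Remark 4.2.** The condition $\|x^*\|_0=K$ cannot be weakened to $\|x^*\|_0\le K$, which is the hypothesis of [4, Theorem 4.5]. On the unit simplex in $\mathbb R^3$, let $K=2$, $c\ge1$ and $F=\frac12(x_1+2x_2)^2+\frac12x_3^2$. The point $(1,0,0)$ minimizes both $F_{\{1,2\}}$ and $F_{\{1\}}$, so it is a fixed point of liPDCA and of siPDCA. Yet moving weight to the third asset lowers $F$.

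### 4.3. Comparison with the sieving strategy

Put $\sigma_k=\|x^{k+1}-x^k\|$, and fix $\kappa\in(0,1)$. The sieve of [4] accepts a step when

$$\|\Delta^{k+1}\|\le\tfrac{(1-\kappa)\alpha}2\sigma_k,\qquad\rho_{k+1}\le\sigma_k,\qquad|(u^{k+1}-u^k)(e^\top x^k-1)|\le\tfrac{(1-\kappa)\alpha}2\sigma_k^2 .\tag{4.2}$$

The subgradient in [4, Remark 3.2] is $c\mathbf 1_{T_k}$, where $T_k$ consists of the members of a top set that have positive weight. Lemma 2.1 allows the error bound method of Luo and Tseng [17] to be applied to this unmodified algorithm.

**Proposition 4.1.** *In the setting of [4, Theorem 4.4], with this choice of subgradient, the accepted iterates converge R-linearly.*

*Proof.* Number the accepted iterates consecutively. They satisfy (2.1), (4.2), $\rho_k\to0$ and $x^k(T_k)\ge x^k(T_{k-1})$. Define

$$\Phi_k=F_{T_k}(x^k)+u^k(e^\top x^k-1),\qquad G_k(y)=F_{T_k}(y)+u^{k+1}(e^\top y-1).$$

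The vector $p^k=\Delta^{k+1}-\alpha(x^{k+1}-x^k)$ lies in $\nabla G_k(x^{k+1})+\mathcal N_{\mathcal C}(x^{k+1})$. For $k\ge1$, convexity and (4.2) give, as in [4, (A.4)],

$$\Phi_{k+1}\le G_k(x^{k+1})\le\Phi_k-\kappa\alpha\sigma_k^2 .$$

For large $k$, let $z=x^{k+1}+h$ be the companion of $x^{k+1}$, so that $\|h\|\le H\sigma_k$. Lemma 2.1 gives

$$F_{T_k}(z)=G_k(x^{k+1})+\langle p^k,h\rangle+\tfrac12h^\top Qh,\qquad p^k+Qh\in\nabla F_{T_k}(z)+\mathcal N_\Omega(z).$$

Since $\|p^k\|\le2\alpha\sigma_k$, Lemma 4.1 yields $|G_k(x^{k+1})-F^*_{T_k}|\le A\sigma_k^2$ for a constant $A$.

The $\sigma_k$ are bounded, so $\Phi_k$ is bounded below. Thus $\Phi_k$ decreases to a limit $\Phi_\infty$, $\sigma_k\to0$, and $F_{T_k}^*\to\Phi_\infty$. There are finitely many values $F_T^*$, so eventually $F_{T_k}^*=\Phi_\infty$. Then

$$\Phi_{k+1}-\Phi_\infty\le A\sigma_k^2\le\tfrac A{\kappa\alpha}(\Phi_k-\Phi_{k+1}).$$

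Hence $\Phi_k-\Phi_\infty$ and $\sigma_k$ decay geometrically. □

**Remark 4.3.** Under the stopping rule of [4] alone, the sieve can stall at an infeasible point, contrary to [4, Theorem 4.1(2)]. Let $n=2$, $K=1$, $Q=0$, $R=0$, $r=0$, $b=2e$, $\alpha=c=1$ and $x^0=(1,0)$. For small $t>0$, the point $x^1=(1-t,0)$ with $\Delta^1=0$ and $u^1=1+t$ passes (4.2). The exact solution of the next inner problem is $(1,0)$, with multiplier $1-t$. It fails the third test, whose left side is $2t^2$. If all later inner problems are solved exactly, the algorithm therefore stays at $x^1$.

## 5. Conclusions

The qualitative convergence theorem of [4] has been replaced by worst-case bounds for a sieve-free version of the same iteration. For small inner errors, the number of switches has a dimension-free, pseudo-polynomial bound for every $c>0$. It is at most $K(n-K)$ when $c>\bar c$ and $\min_ib_i\ge1/K$. These counts give global iteration bounds and, for $\alpha>0$ and summable tolerances, convergence of the whole sequence.

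The order in $L/c$ is optimal, and so is the threshold $\bar c$ when $\alpha>0$. We have not shown that $K(n-K)$, or the dependence on $\eta$ and $\alpha$, is optimal. The bounds count outer iterations and concern stationarity for (1.2). They do not assert that the limit satisfies the cardinality constraint.

## Appendix

Symbols introduced below are local to their subsection.

### A.1. Two reductions

**(a) Linear terms are allowed.** Let $f$ be a quadratic function with Hessian $A$ that is strongly convex on $\mathcal D$, and let $a$ be its minimizer there. The form

$$x^\top Qx=(x-(e^\top x)a)^\top A\,(x-(e^\top x)a)+(e^\top x)^2$$

is positive definite, and $\frac12x^\top Qx-f$ is constant on $\mathcal D$. Exact runs and $L$ are therefore the same for $F$ and $f$. Moreover, $\bar c$ is the largest value of $\partial_if-\partial_jf$ at a vertex of the unit simplex. We write $f_T=f+c(1-x(T))$.

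**(b) For statements 1 and 2, the proximal term may be ignored.** Take $b=e$, $R=0$ and $r=0$, so that $\Omega$ is the unit simplex and $\eta=1$. Let $f$ be a convex quadratic, and let $S_0,\dots,S_J$ be distinct $K$-sets. Suppose that, for $k<J$, the function $f_{S_k}$ has a unique minimizer on $\Omega$, whose unique top set is $S_{k+1}$.

Replace $(f,c)$ by $(\Xi f+\|x\|^2,\Xi c)$. After division by $\Xi$, the inner objective differs from $f_{S_k}$ by at most $(1+\alpha)/\Xi$ on $\Omega$. By compactness and uniqueness, its minimizer tends to that of $f_{S_k}$ as $\Xi\to\infty$, uniformly in the proximal center. So for large $\Xi$, an exact run started in $\Omega$ with unique top set $S_0$ visits $S_0,\dots,S_J$. The new ratio $\Lambda/c$ tends to the old value of $L/c+1$.

### A.2. The proof of Theorem 3.3(1)

Use assets $0,\dots,m$ and $c=1/(40m)$. Put $a_j=1+j/m$, and use $y_j=x_j/a_j$, $1\le j\le m$, as coordinates on $\mathcal D$. For small $\omega>0$, let

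$$f=\frac12\Big(\sum_{j\text{ odd}}y_j-\frac18\Big)^2+\frac12\Big(\sum_{j\text{ even}}y_j-\frac18\Big)^2+\omega G-c\sum_{j\ge1}x_j,$$

$$G=\frac12\Big(\sum_j(-2)^{-j}y_j\Big)^2+\frac1{16}\sum_j4^{-j}y_j .$$

Fix $1\le k<m$ and $T=\{0,k\}$. In $f_T$, the last term of $f$ is replaced by $-ca_ky_k$. On the plane where $y_j=0$ for $j\ne k,k+1$, the function $f_T$ is strictly convex, with minimizer

$$y_k=\tfrac18+ca_k+O(\omega),\qquad y_{k+1}=\tfrac18+O(\omega).$$

We check the other partial derivatives with respect to $y$ at this point. If $j\ne k$ has the parity of $k$, then $\partial_jf_T=ca_k+O(\omega)>0$. If $j$ has the parity of $k+1$, then $\partial_jf_T=\omega(\partial_jG-\partial_{k+1}G)$, where

$$\partial_jG=\frac{4^{-k}}{16}(t^2-\vartheta t)+O(\omega),\qquad t=2^{k-j},\qquad\vartheta=1+16ca_k\in[1,1.4].$$

Among the powers of $2$ with odd exponent, $t=1/2$ is the unique minimizer of $t^2-\vartheta t$. So these derivatives are also positive for $j\ne k+1$.

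Since $ca_k^2\le1/(10m)<1/(8m)$, we have $0<x_k<x_{k+1}\le\frac14+O(\omega)<x_0$. Thus the point is the unique minimizer of $f_T$ on $\Omega$, and its unique top set is $\{0,k+1\}$.

Finally, $L\le2+\omega$, so $L/c+1<100m$. Reduction (b) completes the proof. □

### A.3. The proof of Theorem 3.3(2)

Exponentially long transients of symmetric threshold networks go back to Goles and Olivos [18]. Here the weight matrix must also be positive definite.

For a quadratic $\Psi(\sigma)=\frac12\sigma^\top W\sigma+h^\top\sigma$ on $\mathbb R^m$, let $\sigma^0=0$, and let $\sigma^{k+1}\in\{0,1\}^m$ indicate the positive entries of $\nabla\Psi(\sigma^k)$. We claim that for $m=3p+1$ there is $\Psi$ such that:

- $W$ is positive definite;
- $\nabla\Psi$ has no zero entry on $\{0,1\}^m$;
- $\sigma^0,\dots,\sigma^J$ are distinct for some $J\ge2^p$.

For $p=0$, take $W=h=1$. For the induction step, let $\ell$ be the affine function that equals $\frac12-\|\sigma-\sigma^J\|_1$ on $\{0,1\}^m$. Add three variables $u,v,w$, and set

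$$\Psi'=\Psi+u\big(\tfrac12D_1u-A_1e^\top\sigma-1\big)+v\big(\tfrac12D_2v-2A_2u-1\big)+w\big(\tfrac12D_3w+A_2u+A_3v+\omega\ell(\sigma)\big).$$

Choose $\omega>0$ smaller than all $|\partial_i\Psi|$ on $\{0,1\}^m$, and $A_1$ larger than all $|\partial_i\Psi|+\omega$. Then choose, in this order,

$$D_1,\qquad A_2>\max\{D_1,A_1m+1\},\qquad D_2,\qquad A_3>2A_2+1,\qquad D_3>\omega m,$$

taking each $D_i$ large enough to keep the Hessian positive definite when its variable is added.

The signs of the partial derivatives give the following run.

- Up to time $J$, $(u,v,w)=(0,0,0)$ and $\sigma$ follows its old run.
- At time $J+1$, $(u,v,w)=(0,0,1)$.
- At time $J+2$, $(u,v,w)=(1,1,1)$.
- From time $J+3$ on, $(u,v,w)=(0,1,1)$. At time $J+3$ we have $\sigma=0$, and $\sigma$ then repeats its old run.

So the states at times $0,\dots,2J+3$ are distinct. All signs used are strict, and a small perturbation of the linear term removes any zero gradient entries at other binary points. This proves the claim.

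Now use $2m$ assets with weights $x_i^\pm$, and $K=m$. Put $s=x^++x^-$ and $d=x^+-x^-$. Let $T(\sigma)$ contain $i^+$ if $\sigma_i=1$, and $i^-$ otherwise. On $\mathcal D$ we have $x(T(\sigma))=\frac12+\langle\sigma-\frac e2,d\rangle$. Define

$$f=\tfrac12\|s\|^2+\tfrac12d^\top W^{-1}d-c\,\langle W^{-1}h+\tfrac e2,\,d\rangle .$$

The unique minimizer of $f_{T(\sigma)}$ on $\mathcal D$ is $s=e/m$, $d=c\nabla\Psi(\sigma)$. It lies in $\Omega$ when $c$ is small. Since $x_i^\pm=\frac1{2m}\pm\frac{d_i}2$, its unique top set for $\sigma=\sigma^k$ is $T(\sigma^{k+1})$. Reduction (b) completes the proof. □

### A.4. The proof of Theorem 3.3(3)

We first construct a convex proximal iteration along which an affine function changes sign $2^m$ times, where $m=n-3$. We use the representation of iterated tent maps by positive parts [19]; exponentially complex paths of parametric quadratic programs appear in [20]. The return constraint will then turn each sign change into a switch.

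Use assets $0,1,\dots,m,A,B$, so that $K=m+2$. Let $b_i=1/K$ for $1\le i\le m$, and let the other caps be $1$. For $\omega>0$, introduce coordinates $(y_0,\dots,y_m,d)$ on $\mathcal D$ by

$$x_0=\frac{2+y_0}{2K},\qquad x_i=\frac1K-\omega^{m+1}y_i\quad(1\le i\le m),\qquad d=x_B-x_A .$$

The caps on assets $1,\dots,m$ become $y_i\ge0$. An increment $(y,d)$ has squared Euclidean length $P_\omega(y)+d^2/2$, where

$$P_\omega(y)=\frac{y_0^2}{4K^2}+\omega^{2m+2}\sum_{i\ge1}y_i^2+\frac12\Big(\frac{y_0}{2K}-\omega^{m+1}\sum_{i\ge1}y_i\Big)^2 .$$

Define linear forms $\varphi_0=y_0$ and $\varphi_i=2\varphi_{i-1}-2y_i$, and the strongly convex quadratic

$$G(y)=-\frac{3\alpha\,2^{-m}}{8K^2}\,y_0+\omega y_0^2+\sum_{i=1}^m\omega^i(y_i-2\varphi_{i-1}+1)^2 .$$

Let $y^0=0$, and let $y^{k+1}$ minimize $G(y)+\frac\alpha2P_\omega(y-y^k)$ subject to $y_1,\dots,y_m\ge0$. For $i\ge1$, divide the $i$-th optimality condition by $2\omega^i$. With $y=y^{k+1}$ and $Y=1+\|y\|+\|y^k\|$, the conditions give

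$$y_0=y_0^k+2^{-m}+O(\omega Y),\qquad y_i=\max\{0,\,2\varphi_{i-1}-1+O(\omega Y)\}.$$

The form $\varphi_{i-1}$ involves only $y_0,\dots,y_{i-1}$. Hence $\|y\|\le C(1+\|y^k\|+\omega Y)$ with $C$ independent of $\omega$, and $y^0,\dots,y^{2^m}$ stay bounded as $\omega\to0$.

In the limit, $y_0^k=k2^{-m}$ and $\varphi_i=\min\{2\varphi_{i-1},2-2\varphi_{i-1}\}$. Thus, for $0\le k\le2^m$, $\varphi_m(y^k)$ tends to $0$ for even $k$ and to $1$ for odd $k$. At the points $(y^k,0)$, the limiting weights satisfy $x_A=x_B\in[\frac1{4K},\frac1{2K}]$, and all other limiting weights are at least $1/K$. Fix $\omega$ so small that, for $0\le k\le2^m$:

- $\varphi_m(y^k)-\frac12$ has sign $(-1)^{k+1}$;
- at $(y^k,0)$, we have $0<x_A=x_B<\min_{0\le i\le m}x_i$.

Now put $f=G(y)+\frac12d^2+d-cx_A$. By reduction (a), $\bar c\le c+C_0$ with $C_0$ independent of $c$. Fix $c$ so large that $c\ge\theta\bar c$. Let $T^A$ and $T^B$ be the $K$-sets omitting $A$ and $B$, respectively. Then

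$$f_{T^A}=G+\tfrac12d^2+d,\qquad f_{T^B}=G+\tfrac12d^2+(1+c)d .$$

For $t\ge0$, take as the return constraint the affine inequality

$$d':=d+t\big(\varphi_m(y)-\tfrac12\big)\ge0,$$

and start at $y=0$, $d'=0$.

In the coordinates $(y,d')$, keep only the constraints $y_1,\dots,y_m,d'\ge0$ of the inner problem. This is a strongly convex quadratic program on a fixed cone, so its solution depends continuously on $t$ and on the proximal center. For $t=0$, center $(y^k,0)$ and either of the two sets, the solution is $(y^{k+1},0)$. There the derivative with respect to $d'$ is at least $1$, and the omitted bounds hold strictly.

These strict inequalities persist through $2^m$ steps when $t>0$ is small, whichever of the two sets is used at each step. Hence, for $k\le2^m$, the exact iterate $x^k$ is close to $(y^k,0)$ and satisfies $d'=0$. Its two smallest weights are $x_A$ and $x_B$, and $d=-t(\varphi_m-\frac12)$ has sign $(-1)^k$. Its unique top set is therefore $T^A$ for even $k$ and $T^B$ for odd $k$. This gives $2^m$ switches. □
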